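# On the Query Complexity of Doubly-Intractable Posteriors: An Exponential Gap Despite Perfect Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange algorithm replaces an unknown normalizing constant by exact draws from the model. Wang proved that it inherits geometric ergodicity from random-walk Metropolis–Hastings under standard tail conditions, if the model is uniformly continuous in total variation. We show that polynomial mixing time is not inherited, by the exchange algorithm or by any other algorithm that accesses the model through exact simulation and evaluation of the unnormalized likelihood. We construct models with a standard Gaussian prior on $\mathbb R^d$ in which every posterior is log-concave with bounded condition number. For typical data from the prior predictive distribution, the ideal Metropolis–Hastings chain started from the prior mixes in $O(d^2)$ steps. Yet any algorithm of the above kind, given only the data, needs $e^{\Omega(d)}$ queries on some of these models to sample from the posterior, or even to estimate the parameter appreciably better than the prior mean does. More precisely, let $\Lambda$ be the Lipschitz constant of the model in total variation. For $d^3\le\Lambda\le e^{cd}$, order $\Lambda^2$ queries are necessary in the worst case over such models, and the exchange algorithm succeeds with $O(\Lambda^2d^2)$.

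## 1. Introduction

Many statistical models specify the law of the data only up to a factor that depends on the parameter:
$$p_\theta(x)=\frac{f_\theta(x)}{Z(\theta)},\qquad Z(\theta)=\int_{\mathcal X}f_\theta(w)\,dw. \tag{1.1}$$
Markov random fields and exponential random graph models are familiar cases. The function $f$ can be evaluated, but $Z$ cannot. With a prior $\pi(\theta)$, the posterior $\pi(\theta|x)\propto\pi(\theta)f_\theta(x)/Z(\theta)$ is called **doubly-intractable**, because even one Metropolis–Hastings step requires a ratio of values of $Z$.

Møller et al. [15] and Murray et al. [17] showed how to cancel this ratio using an exact draw from the model. The exchange algorithm of [17] has since become the reference method whenever such draws are available; see [11] for a survey. It is natural to hope that a perfect simulator then makes a doubly-intractable posterior about as easy as an ordinary one.

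The results of Wang [23] support this hope. Theorem 6 of that paper shows that the random-walk exchange chain is geometrically ergodic when the posterior satisfies the usual tail conditions and $\theta\mapsto p_\theta$ is uniformly continuous in total variation. It gives no rate, and quantitative bounds are listed there as an open problem. The continuity assumption is also of an unusual kind. The ideal chain depends only on the likelihood of the observed data, whereas this assumption involves every data set the simulator might produce. One may suspect that a better algorithm would not need it, at least when the data really come from the model.

We show that, in quantitative form, the assumption cannot be avoided. We use its Lipschitz version
$$\|p_\theta-p_{\theta'}\|_{\mathsf{TV}}\le\Lambda\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'. \tag{1.2}$$
Our contributions are the following.

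- For $d^3\le \Lambda\le e^{cd}$ we construct models that satisfy (1.2), have a standard Gaussian prior, and have only well-conditioned log-concave posteriors. On typical data the ideal chain mixes from the prior in $O(d^2)$ steps. Every algorithm that uses simulations and evaluations of $f$, and is given no starting point, needs order $\Lambda^2$ queries on some of these models (Theorem 2). The choice $\Lambda=e^{cd}$ gives an exponential gap.
- The lower bound also holds for point estimation. With fewer queries, the data are almost useless, although the posterior determines the parameter accurately.
- For smooth, strongly log-concave posteriors we give a quantitative form of Wang's theorem (Theorem 1). With the lower bound, it shows that the exchange algorithm has the optimal dependence on $\Lambda$, up to a factor $O(d^2)$, in the range above (Corollary 1).

Section 2 defines the algorithms and recalls the tools we use. Section 3 states and proves the results, and Section 4 discusses what remains open.

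The lower bound is unconditional, but it is a black-box statement, and the hard models are built for the purpose. It makes no claim about Ising models or any other particular family. Within the black-box setting it covers the auxiliary variable methods [15, 17], averaged acceptance ratios [2], noisy and double Metropolis–Hastings [1, 13], Russian roulette [14], Bernoulli factories [22] and Monte Carlo maximum likelihood [9]. It also covers any procedure trained on simulated data, if the training simulations are counted.

We now compare with earlier work. Known hardness results concern settings where simulation is itself hard [8, 20], or where the data have been reduced to sufficient statistics [6, 16]. Here simulation is exact and costs one query, and the full data are available. Query lower bounds for ratios of partition functions, such as [10], do not directly apply, since a posterior sampler need not estimate $Z$. Chatterji et al. [7] prove lower bounds for log-concave sampling from noisy gradients. They may choose the noise freely, whereas our noise must come from the same model that generates the data and defines the posterior. Lee and Łatuszyński [12] analyse a simulation-based kernel that inherits geometric ergodicity under mild conditions, but their bound on its cost per step is the reciprocal of a marginal probability of the data. We know of no earlier superpolynomial separation between the ideal chain and all simulation-based algorithms for data drawn from the model.

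The proof borrows three ideas. Hiding a direction in an exponentially small cone is a standard device in optimization lower bounds [18], and the closest use we know is for approximately convex functions [19]. Approximating a Gaussian by a random mixture is Wyner's soft covering argument [24]. Hiding structure behind random labels is familiar from generic group lower bounds [21].

## 2. Preliminaries

### 2.1 The exchange algorithm and simulation algorithms

Let $q$ be a symmetric proposal density. The ideal chain $P_{\rm MH}$ accepts $\theta'\sim q(\theta,\cdot)$ with probability $\min\{1,\pi(\theta'|x)/\pi(\theta|x)\}$. The exchange chain $P_{\rm EX}$ moves as follows.

**Algorithm 1 (one exchange step).**

1. Draw $\theta'\sim q(\theta,\cdot)$, and then $w\sim p_{\theta'}$.
2. Move to $\theta'$ with probability $\displaystyle\min\Big\{1,\frac{\pi(\theta')f_{\theta'}(x)f_\theta(w)}{\pi(\theta)f_\theta(x)f_{\theta'}(w)}\Big\}$. Otherwise stay at $\theta$.

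Since $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$, the densities of accepted moves satisfy the inequality used in [23]:
$$p_{\rm EX}(\theta,\theta')\ge p_{\rm MH}(\theta,\theta')\,\big(1-\|p_\theta-p_{\theta'}\|_{\mathsf{TV}}\big). \tag{2.1}$$

Our lower bound applies to a much larger class of methods.

**Definition 1.** A *simulation algorithm* is given the prior, the sample space with its reference measure, and the observation $x$. It adaptively makes queries of two kinds:

- *simulation:* it chooses $\theta$ and receives an independent draw from $p_\theta$;
- *evaluation:* it chooses $\theta$ and any $w\in\mathcal X$, and receives $f_\theta(w)$ and all its derivatives in $\theta$.

It then outputs a point $\hat\theta$. It may use randomness, exact real arithmetic and unlimited computation.

One exchange step uses one simulation and at most four evaluations.

### 2.2 Markov chain convergence

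For a reversible kernel $P$ with Dirichlet form $\mathcal E_P$, let $\mathrm{Gap}(P)=\inf_\phi\mathcal E_P(\phi)/\mathrm{Var}(\phi)$. The *lazy* chain is $(I+P)/2$. Write $U_x=-\log\pi(\cdot|x)$. The posterior has *condition number at most* $\kappa$ if $\mu I\preceq\nabla^2U_x\preceq\kappa\mu I$ for some $\mu>0$. We use the following consequence of Theorem 1 of Andrieu et al. [3].

**Theorem A.** *Suppose $U_x$ is $C^2$ on $\mathbb R^d$ and $\mu I\preceq\nabla^2U_x\preceq LI$ with $\mu>0$. If the proposal increments are $\mathsf N(0,\sigma^2I)$ with $\sigma^2\le1/(Ld)$, then $\mathrm{Gap}(P_{\rm MH})\ge c_0\mu\sigma^2$ for an absolute constant $c_0>0$.*

**Definition 2.** An observation $x$ is *$L$-regular* if $U_x$ is $C^2$, $I\preceq\nabla^2U_x\preceq LI$, and the posterior mode has norm at most $2\sqrt d$.

**Lemma 1.** *Let $x$ be $L$-regular, and let $P$ be reversible for the posterior with gap $\gamma>0$. After at least $10Ld/\gamma$ steps, the lazy chain started from $\mathsf N(0,I)$ is within $2e^{-d/2}$ of the posterior in total variation.*

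*Proof.* Conditioning the initial law on $\|\theta\|\le2\sqrt d$ changes it by at most $e^{-d/2}$. Let $A$ be the maximum of the standard Gaussian density. On this ball the conditioned density is at most $2A$, and the Hessian bounds show that the posterior density is at least $Ae^{-8Ld}$. The initial $\chi^2$ divergence is therefore at most $2e^{8Ld}$. After $t$ steps the total variation distance is at most $e^{4Ld}(1-\gamma/2)^t\le e^{-d}$. ∎

### 2.3 Notations

Norms of vectors are Euclidean, and norms of derivatives are operator norms. We write $g_t$ for the density of $\mathsf N(0,(t/d)I)$. The following facts are standard [4, 5]. If $\xi\sim g_t$, then $\|\xi\|/\sqrt t$ is within any fixed $\epsilon$ of $1$ except with probability $2e^{-c(\epsilon)d}$, and
$$\mathbb P(\|\xi\|\ge b)\le e^{-db^2/(8t)}\qquad(b\ge2\sqrt t). \tag{2.2}$$
For every $A$-Lipschitz function $\phi$,
$$\mathbb E\,e^{\phi(\xi)-\mathbb E\phi(\xi)}\le e^{A^2t/(2d)}. \tag{2.3}$$
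If $\mathbf e$ is uniform on the unit sphere and $v$ is a fixed unit vector, then
$$\mathbb P(\mathbf e\cdot v\ge b)\le e^{-db^2/2}\qquad (b\ge0). \tag{2.4}$$

## 3. Theoretical results

### 3.1 Summary of main results

We ask two questions.

- **Question 1:** How does the rate of the exchange chain depend on the constant $\Lambda$ in (1.2)?
- **Question 2:** If the data come from the model and the ideal chain is fast, can some other algorithm avoid this dependence?

The first has a short answer for log-concave posteriors.

**Theorem 1.** *Assume (1.2), and suppose $U_x$ is $C^2$ with $\mu I\preceq\nabla^2U_x\preceq LI$, $\mu>0$. Put $D=\max\{\Lambda^2,L\}/\mu$. There is an absolute constant $A$ such that Gaussian increments with variance $\sigma^2=[A\mu D(d+\log D)]^{-1}$ give*
$$\mathrm{Gap}(P_{\rm EX})\ge\frac{c_0}{4A\,D\,(d+\log D)}.$$

Our main result answers the second question in the negative.

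**Theorem 2.** *For each $\delta\in(0,1/10]$ there are positive constants $c_*,C,\kappa,L,d_0$ and $s\le\delta^2/16$ with the following property. Let $d\ge d_0$ and $d^3\le\Lambda\le e^{c_*d}$, and let the prior be $\mathsf N(0,I_d)$. There is a random model of the form (1.1), on a fixed sample space with a fixed reference measure, such that every realization satisfies (a)–(c).*

*(a) For every $x$ whose likelihood is not identically zero, $\theta\mapsto\log p_\theta(x)$ is smooth and concave, and the posterior has condition number at most $\kappa$.*

*(b) Condition (1.2) holds.*

*(c) With prior predictive probability at least $1-Cd/\Lambda$, the observation $x$ is $L$-regular and its posterior is within $Cd/\Lambda$ in total variation of a Gaussian law with covariance $sI$.*

*Moreover:*

*(d) Draw the model, then $\theta$ from the prior, then $x\sim p_\theta$. For every simulation algorithm, the probability that it halts within $c_*\Lambda^2$ queries with*
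$$\|\hat\theta-\theta\|\le(1-\delta)\sqrt d$$
*is at most $Cd/\Lambda$.*

By averaging, every algorithm satisfies the bound in (d) on some fixed model. For scale, the estimator $\hat\theta=0$ has error about $\sqrt d$, while a posterior draw has error below $\delta\sqrt d$ with high probability.

**Corollary 1.** *In the setting of Theorem 2, there is a constant $C'$, depending only on $\delta$, such that:*

*(i) For every $L$-regular $x$, a lazy Gaussian random-walk Metropolis–Hastings chain started from the prior is within $2e^{-d/2}$ of the posterior after $C'd^2$ steps.*

*(ii) For every model satisfying (1.2) and every $L$-regular $x$, a lazy exchange chain achieves the same after $C'\Lambda^2d^2$ steps.*

*(iii) For the random model, every simulation algorithm making at most $c_*\Lambda^2$ queries satisfies*
$$\mathbb E\,\big\|\mathrm{Law}(\hat\theta\mid\text{model},x)-\pi(\cdot|x)\big\|_{\mathsf{TV}}\ge1-C'd/\Lambda .$$

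*In particular, for $\Lambda=e^{c_*d}$, exponentially many queries still leave an error exponentially close to one.*

*Proof.* Parts (i) and (ii) follow from Lemma 1, with Theorem A at $\sigma^2=1/(Ld)$ and with Theorem 1 respectively.

For (iii), condition on the model and on $x$. Then $\theta$ has the posterior law and is independent of $\hat\theta$. Let $\tilde\theta$ be another independent posterior draw. By (c) and (2.2), $\mathbb P(\|\tilde\theta-\theta\|\le\delta\sqrt d)\ge1-O(d/\Lambda)$. By (d), the same probability with $\hat\theta$ in place of $\tilde\theta$ is $O(d/\Lambda)$. The difference is at most the expected total variation distance. ∎

**Remark 1.** By (a) and (b), the hard models satisfy the hypotheses of [23, Theorem 6] for Gaussian proposals. Their exchange chains are thus geometrically ergodic for every possible observation, even when no simulation algorithm is efficient.

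### 3.2 Exchange chain convergence

*Proof of Theorem 1.* Let $\eta$ be the probability that a proposed increment is longer than $1/(2\Lambda)$. Let $\phi$ have posterior mean zero. By reversibility and the inequality $(\phi(\theta)-\phi(\theta'))^2\le2\phi(\theta)^2+2\phi(\theta')^2$, such increments contribute at most $2\eta\,\mathrm{Var}(\phi)$ to $\mathcal E_{P_{\rm MH}}(\phi)$. For the other increments, (2.1) gives $p_{\rm EX}\ge p_{\rm MH}/2$. If $A\ge1$, Theorem A therefore yields
$$\mathrm{Gap}(P_{\rm EX})\ge\tfrac12(c_0\mu\sigma^2-2\eta).$$
The Chernoff bound for a $\chi^2_d$ variable gives $\eta\le2^{d/2}e^{-A(d+\log D)/16}$. For a large absolute constant $A$, this is at most $c_0/[4AD(d+\log D)]=c_0\mu\sigma^2/4$. ∎

Condition (1.2) follows from smoothness, provided that the smoothness holds for all data sets.

**Lemma 2.** *Suppose that for each $w$, either $p_\theta(w)=0$ for all $\theta$ or $-\nabla^2_\theta\log p_\theta(w)\preceq L'I$ everywhere. Then (1.2) holds with $\Lambda=\sqrt{L'}/2$.*

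*Proof.* With $\bar\theta=(\theta+\theta')/2$ we have $\sqrt{p_\theta p_{\theta'}}\ge p_{\bar\theta}\,e^{-L'\|\theta-\theta'\|^2/8}$. Integrate, and use $\|p-p'\|_{\mathsf{TV}}^2\le1-(\int\sqrt{pp'})^2$. ∎

So a hard model must contain some data sets with very sharp likelihoods. In our construction these data sets are almost never observed.

### 3.3 A family of log-concave posteriors

We first describe the idea. A typical observation points to a *landmark* deep inside the sphere on which the prior concentrates. Apart from a region that blind queries miss, the direction of the posterior mode can be seen only near this landmark. There the direction is split into two parts. One is stored in $f$ and is useless alone. The other, the *key*, is stored in $Z$. Near the landmarks, the simulator almost always returns sharp observations, which carry very little information about $Z$. There are exponentially many landmarks, so that simulated data sets almost never use the same key as the observed one.

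From now until the last step of the proof we divide the parameter by $\sqrt d$. The prior becomes $g_1$, and Hessians are multiplied by $d$. The letters $c,C$ denote positive constants that depend only on $\delta$ and may change from line to line. We assume that $d$ is large and $\Lambda\ge d^3$.

Fix $\rho\le\delta/4$, smaller than an absolute constant chosen in Lemma 3, and set
$$r=\rho/5,\qquad\tau=r^2/12,\qquad s=\tau^2/4,\qquad t_0=1-s-\rho^2,\qquad M=\lceil e^{20\rho d}\rceil .$$

#### 3.3.1 The codebook

Let $u\sim g_{\rho^2}$, $z\sim g_{t_0}$ and $y\sim g_{\rho^{-2}}$ be independent, and put
$$k=z+y,\qquad a=u+z\sim g_{1-s}. \tag{3.1}$$
A *codebook* consists of $M$ independent copies $(u_j,k_j)$ of $(u,k)$. These are the landmarks and the keys. The conditional density of $a$ given $(u,k)=(u_j,k_j)$ is
$$n_j(a)=g_{t_0(1-\beta)}(a-u_j-\beta k_j),\qquad\beta=\frac{t_0}{t_0+\rho^{-2}}\le\rho^2 .$$
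Call $(j,a)$ *admissible* if $z=a-u_j$ satisfies
$$\big|\|z\|-1\big|<\delta/4,\qquad|u_j\cdot z|<0.1\rho\|z\| .$$
With $\bar n=M^{-1}\sum_jn_j$, define
$$m(j,a)=\frac{n_j(a)}M\min\Big\{1,\frac{g_{1-s}(a)}{\bar n(a)}\Big\}\mathbf 1\{(j,a)\text{ admissible}\}. \tag{3.2}$$
Thus $m(j,a)\le n_j(a)/M$ and $\sum_jm(j,a)\le g_{1-s}(a)$.

**Lemma 3.** *There is a constant $c_1>0$ such that, with probability at least $3/4$, the codebook satisfies:*

- *(G1) $\|u_j\|\le1.01\rho$ and $\|k_j\|\le2/\rho$ for all $j$;*
- *(G2) $\|u_j-u_l\|\ge1.4\rho$ for all $j\ne l$;*
- *(G3) $\sum_j\int m(j,a)\,da\ge1-e^{-c_1d}$.*

*If $(u_j,k_j)$ satisfies the bounds in (G1), then*
$$n_j(a)\le\sqrt M\,g_{1-s}(a)\qquad\text{whenever }\|a\|\le2. \tag{3.3}$$

*Proof.* By concentration of the norm, (G1) or (G2) fails with probability at most $6M^2e^{-c'd}$, where $c'$ is absolute. This tends to zero if we take $\rho<c'/80$.

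Under (G1), $\|u_j+\beta k_j\|\le4\rho$. Also $1\le(1-s)/(t_0(1-\beta))\le e^{4\rho^2}$. So for $\|a\|\le2$,
$$\log\frac{n_j(a)}{g_{1-s}(a)}\le\frac d2\Big(4\rho^2+\frac{16\rho}{1-s}\Big)\le10\rho d,$$
which proves (3.3).

Let $\tilde n_j(a)$ equal $n_j(a)$ if $(u_j,k_j)$ satisfies the bounds in (G1) and $(j,a)$ is admissible, and let it be zero otherwise. For fixed $a$ these variables are i.i.d. and bounded by $\sqrt Mg_{1-s}(a)$. Their mean $\tilde g(a)$ is at most $g_{1-s}(a)$. Since $u$ and $z$ in (3.1) are independent, concentration of the norm and (2.4) give $\int\tilde g\ge1-e^{-cd}$.

The average $\tilde n=M^{-1}\sum_j\tilde n_j$ has standard deviation at most $M^{-1/4}g_{1-s}(a)$ at $a$. Hence $\Delta=1-\int\min\{\tilde n,\tilde g\}\ge0$ has mean at most $e^{-cd}+M^{-1/4}$. On (G1),
$$\sum_j\int m\ \ge\ \int\min\{\bar n,g_{1-s}\}-\int(\bar n-\tilde n)\ \ge\ 1-2\Delta .$$
Markov's inequality gives (G3). ∎

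We call a codebook satisfying (G1)–(G3) *good*, and fix one until Section 3.5. Admissible pairs then have $0.8<\|a\|<1.2$.

#### 3.3.2 The potentials

Fix smooth functions $\psi,\varphi,\chi$ on $\mathbb R$ such that:

- $\psi=0$ on $(-\infty,0]$, $0\le\psi''\le2$, and $\psi''=2$ on $[\tau,\infty)$;
- $\varphi$ is convex, $\varphi=0$ on $(-\infty,r^2]$, and $\varphi'=1$ on $[2r^2,\infty)$;
- $\chi=1$ on $(-\infty,2r^2]$ and $\chi=0$ on $[4r^2,\infty)$.

Note that $(t-\tau)_+^2\le\psi(t)\le t_+^2$ and $0\le\psi'(t)\le2t_+$. Write $\langle v\rangle=\sqrt{1+\|v\|^2}$. Given $z$, let $\mathbf e=z/\|z\|$, with any fixed choice when $z=0$, and define
$$h_z(v)=\|v\|^2-\psi\big(\mathbf e\cdot v-\tau\langle v\rangle\big).$$
This function equals $\|v\|^2$ unless $v$ is correlated with $z$. Nevertheless it has a long, shallow valley in the direction of $z$.

**Lemma 4.** *The function $h_z$ has the following properties.*

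*(i) $2\tau^2I\preceq\nabla^2h_z\preceq4I$. Also $h_z(v)\ge\tau^2\|v\|^2$ and $\|\nabla h_z(v)\|\le4\|v\|$.*

*(ii) $h_z(v)$ is at least the squared distance from $v$ to the line $\mathbb R\mathbf e$.*

*(iii) If $0.9\le\|z\|\le1.1$ and $\|v-z\|\le\tau$, then $h_z(v)\le r^2$.*

*Proof.* Put $\omega(v)=\mathbf e\cdot v-\tau\langle v\rangle$. Then
$$\nabla^2h_z=2I-\psi''(\omega)\nabla\omega\nabla\omega^{\mathsf T}+\tau\psi'(\omega)\nabla^2\langle v\rangle .$$
Since $0\preceq\nabla^2\langle v\rangle\preceq I/\langle v\rangle$ and $\psi'(\omega)\le2\|v\|$, the last term lies between $0$ and $2\tau I$. The middle term vanishes unless $\omega>0$, and in that case
$$\|\nabla\omega\|^2\le1-2\tau\frac{\mathbf e\cdot v}{\langle v\rangle}+\tau^2\le1-\tau^2 .$$
This gives the Hessian bounds. The rest of (i) follows because $h_z$ and its gradient vanish at $0$.

Part (ii) follows from $\psi(\omega)\le(\mathbf e\cdot v)^2$.

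In (iii) we have $\|v\|\le1.2$, $\langle v\rangle\le2$ and $\mathbf e\cdot v\ge\|v\|-2\tau$. Thus $\omega-\tau\ge\|v\|-5\tau>0$, and $h_z(v)\le10\tau\|v\|\le12\tau=r^2$. ∎

We store the keys in the function
$$G=\sum_{l=1}^MG_l,\qquad G_l(\theta)=-\chi(\|\theta-u_l\|^2)\,k_l\cdot(\theta-u_l).$$
The term $G_l$ is supported in the ball of radius $2r$ about $u_l$. These balls are disjoint by (G2), and lie in $\{\|\theta\|<1/8\}$ by (G1). Hence $G$ and its first three derivatives are bounded by $C$.

For $1\le j\le M$ and $y\in\mathbb R^d$, we always use the notation
$$z=k_j-y,\qquad a=u_j+z,\qquad v=\theta-u_j .$$
The map $y\mapsto a$ preserves volume, and we call $(j,y)$ admissible when $(j,a)$ is. For a constant $K$, define
$$F_{j,y}(\theta)=K\varphi(h_z(v))+\tfrac12\|v\|^2-\chi(h_z(v))\,z\cdot v-G_j(\theta), \tag{3.4}$$
$$W_{j,y}(\theta)=F_{j,y}(\theta)+G(\theta)+\tfrac12\|z\|^2 .$$
The function $F$ will define the unnormalized likelihood, and $W$ will describe the posterior. The only entry of the codebook that $F_{j,y}$ involves is $(u_j,k_j)$.

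**Lemma 5.** *For a large enough constant $K$, the following hold.*

*(i) If $(j,y)$ is admissible, then $I\preceq\nabla^2W_{j,y}\preceq CI$. Moreover $W_{j,y}(\theta)\ge\frac12\|\theta-a\|^2$, with equality when $\|\theta-a\|\le\tau$.*

*(ii) For every $(j,y)$, on the open set where $\mathbf e\cdot v<\tau\langle v\rangle$,*
$$F_{j,y}(\theta)=K\varphi(\|v\|^2)+\tfrac12\|v\|^2+\chi(\|v\|^2)\,y\cdot v. \tag{3.5}$$
*The right side does not involve $k_j$.*

*Proof.* For (ii), substitute $h_z(v)=\|v\|^2$ and $k_j-z=y$ in (3.4).

For (i), let $l\ne j$. By (G1), (G2) and admissibility, the squared distance from $u_l$ to the line $u_j+\mathbb R\mathbf e$ is at least $(1.4\rho)^2-(1.11\rho)^2>(4r)^2$. By Lemma 4(ii), $h_z(v)>4r^2$ on the support of $G_l$. Therefore, where $h_z(v)<2r^2$,
$$W_{j,y}(\theta)=K\varphi(h_z(v))+\tfrac12\|\theta-a\|^2. \tag{3.6}$$
The function $\varphi\circ h_z$ is convex, so $\nabla^2W_{j,y}\succeq I$ on this set.

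Where $h_z(v)\ge2r^2$, the Hessian of $K\varphi\circ h_z$ is at least $2K\tau^2I$. The term $\chi(h_z(v))\,z\cdot v$ is supported in $\|v\|\le2r/\tau$, so Lemma 4(i) bounds its Hessian by a constant independent of $K$ and $d$. The same is true of $\sum_{l\ne j}G_l$. For large $K$ we again get $\nabla^2W_{j,y}\succeq I$.

The upper bound follows from the same estimates, since $\varphi''(h_z(v))=0$ for $\|v\|>2r/\tau$.

Finally, Lemma 4(iii) and (3.6) show that $W_{j,y}=\frac12\|\theta-a\|^2$ when $\|\theta-a\|\le\tau$. Strong convexity gives the inequality everywhere. ∎

### 3.4 A model with these posteriors

Let $\mathcal Y=\{0,1,\dots,M\}\times\mathbb R^d$, with Lebesgue measure on each of the $M+1$ *sheets*. Observations on sheet $0$ are called *sharp*, and the others *ordinary*. Define
$$f_\theta(0,y)=g_{\Lambda^{-2}}(y-\theta),\qquad f_\theta(j,y)=\frac{e^{-(d/s)F_{j,y}(\theta)}}{g_1(\theta)}\quad(j\ge1).$$
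We first work with a model $p_\theta=f_\theta H/Z(\theta)$, where the weight $H$ does not depend on $\theta$ and is unknown to the algorithm. Section 3.6 converts it to the form (1.1). We choose $H$ so that $Z$ is close to
$$Z_0(\theta)=e^{(d/s)G(\theta)} .$$

On the ordinary sheets put $H(j,y)=m(j,a)g_s(z)$. Then
$$f_\theta(j,y)H(j,y)=Z_0(\theta)\,m(j,a)\,\ell_\theta(j,a),\qquad\ell_\theta(j,a)=\frac{g_s(0)e^{-(d/s)W_{j,y}(\theta)}}{g_1(\theta)} .$$
For admissible pairs, Lemma 5(i) gives
$$\ell_\theta(j,a)\le\frac{g_s(\theta-a)}{g_1(\theta)},\qquad\text{with equality if }\|\theta-a\|\le\tau. \tag{3.7}$$

Let $B(\theta)=\sum_j\int m(j,a)\ell_\theta(j,a)\,da$. As a function of $a$, the ratio $g_{1-s}(a)g_s(\theta-a)/g_1(\theta)$ is the probability density $g_{s(1-s)}(a-(1-s)\theta)$. Thus $B(\theta)$ is at most the mass that this density gives to $\{0.8<\|a\|<1.2\}$. By (2.2),
$$B\le1,\qquad B(\theta)\le e^{-cd}\ \text{ if }\|\theta\|\le\tfrac12,\qquad B(\theta)\le e^{-cd\|\theta\|^2}\ \text{ if }\|\theta\|\ge2. \tag{3.8}$$
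The sharp observations supply the missing mass. We set $H(0,y)=H_0(y)$, where $H_0=Z_0(1-B)$.

Throughout, let $\xi\sim g_{\Lambda^{-2}}$. Since $\Lambda\ge d^3$, the bounds (2.2) and (2.3) and the Cauchy–Schwarz inequality give, for any fixed $C$ and large $d$,
$$\mathbb Ee^{Cd\|\xi\|}\le2,\qquad\mathbb E\big[\|\xi\|e^{Cd\|\xi\|}\big]\le\frac2\Lambda,\qquad\mathbb E\big[e^{Cd\|\xi\|};\|\xi\|>\tfrac18\big]\le e^{-d}. \tag{3.9}$$
Also $Z_0(\theta+\xi)\le Z_0(\theta)e^{Cd\|\xi\|}$, because $G$ is Lipschitz.

**Lemma 6.** *The function $Z(\theta)=\int f_\theta H$ satisfies $Z=Z_0(1+R)$, where*
$$\sup_\theta\|\nabla^bR(\theta)\|\le Cd^{\,b+1}/\Lambda\qquad(b=0,1,2).$$

*Proof.* By construction,
$$Z(\theta)=Z_0(\theta)B(\theta)+\mathbb EH_0(\theta+\xi)=Z_0(\theta)+\mathbb E\big[H_0(\theta+\xi)-H_0(\theta)\big].$$
For admissible $(j,y)$, the first three derivatives of $W_{j,y}$ are bounded by $C(1+\|\theta\|)^C$. This follows from the chain rule, since (3.4) combines $\|v\|^2$ and linear forms of bounded norm through fixed functions of one variable whose derivatives grow at most polynomially. Hence
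$$\|\nabla^bB(\theta)\|\le Cd^{\,b}(1+\|\theta\|)^CB(\theta)\le Cd^{\,b}\qquad(b\le3),$$
where the last step uses (3.8). We also have $\|\nabla^b(Z_0^{\pm1})\|\le Cd^{\,b}Z_0^{\pm1}$. It follows that $\|\nabla^bH_0\|\le Cd^{\,b}Z_0$ for $b\le3$.

For $b\le2$, the mean value theorem and (3.9) now give
$$\|\nabla^b(Z-Z_0)(\theta)\|\le Cd^{\,b+1}Z_0(\theta)\,\mathbb E\big[\|\xi\|e^{Cd\|\xi\|}\big]\le Cd^{\,b+1}Z_0(\theta)/\Lambda .$$
Multiply by $1/Z_0$ and use the product rule. ∎

In particular $|R|\le1/2$. The joint density of $\theta$ and an ordinary observation is
$$g_1(\theta)p_\theta(j,y)=\frac{m(j,a)\,g_s(0)\,e^{-(d/s)W_{j,y}(\theta)}}{1+R(\theta)}\le\frac2M\,n_j(a)\,g_s(\theta-a). \tag{3.10}$$
Integrate the middle expression over $\|\theta-a\|\le\tau=2\sqrt s$, and then over $(j,a)$. By (3.7), (2.2) and (G3),
$$\mathbb P(x\text{ is ordinary})\ge1-Cd/\Lambda-e^{-cd}. \tag{3.11}$$

### 3.5 The lower bound when the weight is unknown

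A *local algorithm* receives $x\in\mathcal Y$ and may simulate from $p_\theta$ at any $\theta$. It may evaluate $f_\theta(w)$ and its $\theta$-derivatives at any $\theta$, provided that $w$ is on the same sheet as, and within distance $\tau/8$ of, either $x$ or a simulated point. It cannot evaluate $H$.

**Proposition 1.** *Condition the codebook on any set of good codebooks that has probability at least $1/2$. Then draw $\theta\sim g_1$ and $x\sim p_\theta$. Every local algorithm making at most $T$ queries satisfies*
$$\mathbb P\big(x\text{ is ordinary},\ \|\hat\theta-\theta\|\le1-\delta\big)\le(T+1)e^{-cd}+2\sqrt{T+1}\,\exp\Big(\frac{CTd}{\Lambda^2}-\frac{\tau^2d}{16}\Big).$$

*Proof.* Write $x=(i,y)$ with $i\ge1$, and let $z,a,\mathbf e$ refer to this observation. We denote query points by $\vartheta$. Define
$$\mathcal K=\big\{\vartheta:\ \mathbf e\cdot(\vartheta-u_i)>\tfrac\tau2\langle\vartheta-u_i\rangle\big\}.$$
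Let $\mathcal B$ be the event that the output, or the parameter of some evaluation query, lies in $\mathcal K$.

*Step 1: a planted law.* Under the *planted law*, the codebook is unconditioned, $i$ is uniform, $a\sim n_i$, and $\theta-a\sim g_s$ independently. By (3.10), on ordinary observations the true joint law of the codebook, $x$ and $\theta$ is at most $4$ times the planted law.

Under the planted law, $(u_i,z,y)$ is distributed as in (3.1). So $\mathbf e$ is uniform on the sphere and independent of
$$\mathcal V=\big(i,\ u_i,\ y,\ (u_j,k_j)_{j\ne i}\big).$$

*Step 2: success requires $\mathcal B$.* Suppose $\hat\theta\notin\mathcal K$, and put $v=\hat\theta-u_i$. Since $\langle v\rangle\le1+\|v\|$,
$$\|\hat\theta-a\|^2\ge\|v\|^2-1.1\tau(1+\|v\|)+\|z\|^2\ge\|z\|^2-2\tau .$$
By Step 1 and (2.2), $\|\theta-a\|\le\tau$ except with probability $4e^{-d/2}$. When both bounds hold, $\|\hat\theta-\theta\|\ge1-\delta/4-4\tau>1-\delta$. It therefore suffices to bound the probability of $\mathcal B$.

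*Step 3: evaluations.* The values of $f$ on sheets other than $i$ are determined by $\mathcal V$. Consider a point $(i,y')$ with $\|y'-y\|\le\tau/8$. Its direction $\mathbf e'$ satisfies $\|\mathbf e'-\mathbf e\|\le2\|y'-y\|/\|z\|<\tau/2$. So for $\vartheta\notin\mathcal K$, formula (3.5) holds for $F_{i,y'}$ in a neighbourhood of $\vartheta$. The value $f_\vartheta(i,y')$ and all its derivatives are then determined by $\mathcal V$.

*Step 4: simulations with $\|\vartheta\|>1/4$.* Define $m^\circ$ by (3.2) with $n_i$ replaced by zero, including in $\bar n$. It is determined by $\mathcal V$. With $\bar n^\circ=\bar n-n_i/M$,
$$\sum_{j\ne i}|m^\circ(j,a)-m(j,a)|\le\min\{\bar n^\circ,g_{1-s}\}-\frac{\bar n^\circ}{\bar n}\min\{\bar n,g_{1-s}\}\le\bar n-\bar n^\circ .$$
Also $m(i,a)\le n_i(a)/M$, and both $m$ and $m^\circ$ vanish for $\|a\|>2$. By (3.3), $\sum_j|m^\circ-m|\le2M^{-1/2}g_{1-s}$. By (3.7), for every $\vartheta$,
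$$\sum_j\int|m^\circ-m|\,\ell_\vartheta\,da\le2M^{-1/2}. \tag{3.12}$$

When $\|\vartheta\|\ge1/8$ we have $Z_0(\vartheta)=1$. For $j\ne i$, the function $\ell_\vartheta(j,\cdot)$ is then the product of $f_\vartheta$ on sheet $j$ and a Gaussian factor involving only $(u_j,k_j)$. Hence $B^\circ(\vartheta)=\sum_j\int m^\circ\ell_\vartheta\,da$ is determined by $\mathcal V$ on this region, and it is within $2M^{-1/2}$ of $B(\vartheta)$.

For $\|\vartheta\|>1/4$, consider the measure with density $m^\circ\ell_\vartheta$ on the ordinary sheets and density
$$g_{\Lambda^{-2}}(y'-\vartheta)\,(1-B^\circ(y'))_+\,\mathbf 1\{\|y'\|\ge1/8\}$$
on sheet $0$. By (3.12) and (3.9), its $L^1$ distance from $f_\vartheta H$ is at most $4M^{-1/2}+e^{-d}$. Since $Z(\vartheta)\ge1/2$, its normalization $p^\circ_\vartheta$ is within $e^{-cd}$ of $p_\vartheta$. The law $p^\circ_\vartheta$ is determined by $\mathcal V$ and gives no mass to sheet $i$. For values of $\mathcal V$ at which this construction is undefined, which cannot come from a good codebook, we fix $p^\circ_\vartheta$ arbitrarily.

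*Step 5: simulations with $\|\vartheta\|\le1/4$.* Let $Q_\vartheta$ be the law on sheet $0$ with density proportional to $g_{\Lambda^{-2}}(y'-\vartheta)Z_0(y')$. Before normalization, its $L^1$ distance from $f_\vartheta H$ is
$$(Z_0B)(\vartheta)+\mathbb E(Z_0B)(\vartheta+\xi)\le Z_0(\vartheta)e^{-cd},$$
by (3.8) and (3.9). Hence $Q_\vartheta$ is within $e^{-cd}$ of $p_\vartheta$.

Let $Q^\circ_\vartheta$ have density $g_{\Lambda^{-2}}(y'-\vartheta)$ on sheet $0$. The function $\log Z_0$ is $Cd$-Lipschitz. By (2.3) and Jensen's inequality,
$$\int\Big(\frac{dQ_\vartheta}{dQ^\circ_\vartheta}\Big)^2dQ^\circ_\vartheta=\frac{\mathbb E\,[Z_0(\vartheta+\xi)^2]}{(\mathbb EZ_0(\vartheta+\xi))^2}\le e^{Cd/\Lambda^2}. \tag{3.13}$$

*Step 6: comparison of three experiments.* Fix the codebook and $x$, and let $\mathbb P_2$ be the law of the actual run. We define two other runs. In both, evaluations on sheet $i$ are answered using (3.5), and simulations with $\|\vartheta\|>1/4$ are drawn from $p^\circ_\vartheta$. The remaining simulations are drawn from $Q_\vartheta$ under $\mathbb P_1$, and from $Q^\circ_\vartheta$ under $\mathbb P_0$.

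By Steps 4 and 5, we can couple $\mathbb P_2$ and $\mathbb P_1$ so that each simulation agrees except with probability $e^{-cd}$. While they agree, no simulated point lies on sheet $i$. By Step 3, the evaluations then agree until $\mathcal B$ occurs. Thus
$$\mathbb P_2(\mathcal B)\le\mathbb P_1(\mathcal B)+Te^{-cd}.$$
Applying (3.13) conditionally at each query bounds the second moment of $d\mathbb P_1/d\mathbb P_0$ by $e^{CTd/\Lambda^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_1(\mathcal B)\le e^{CTd/\Lambda^2}\,\mathbb P_0(\mathcal B)^{1/2}.$$

The run under $\mathbb P_0$ uses only $\mathcal V$ and fresh randomness. Under the planted law, its at most $T$ query points and its output are therefore independent of $\mathbf e$. By (2.4), the planted average of $\mathbb P_0(\mathcal B)$ is at most $(T+1)e^{-\tau^2d/8}$.

Now average the last two displays over the true law on ordinary observations, using Step 1 and Jensen's inequality. With Step 2, this proves the proposition. ∎

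### 3.6 Proof of Theorem 2

It remains to replace the unknown weight by a known reference measure, and to allow evaluations at arbitrary data points. We encode $H$ as a number of valid labels.

*Step 1: discretizing the weight.* For an integer $J$, cut each sheet into cubes of side $1/J$. On each cube, let $H_J$ be the largest multiple of $1/J$ that does not exceed the infimum of $H$.

As $J\to\infty$, $H_J\to H$ uniformly on sheet $0$, where $H$ is Lipschitz. On the other sheets, $H$ is bounded, continuous on the bounded open set of admissible points, and zero elsewhere. So $H_J\to H$ in $L^1$ there. By (3.7) and the derivative bounds in the proof of Lemma 6, $f_\theta(j,y)$ and its first two $\theta$-derivatives are bounded uniformly over $\theta$ and admissible $y$. Also, $Z$ is bounded away from zero.

Consequently, for each good codebook and all large $J$:

- $Z_J(\theta)=\int f_\theta H_J$ equals $Z_0(1+R_J)$, where $R_J$ satisfies the bounds of Lemma 6 with twice the constant;
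- $f_\theta H_J/Z_J(\theta)$ is within $e^{-d}$ of $p_\theta$ in total variation, for every $\theta$.

Fix one $J$ such that the cubes have diameter below $\tau/8$ and the good codebooks with these two properties have probability at least $1/2$. Draw the codebook conditioned on this set.

*Step 2: the final model.* Let $N_0$ and $N$ be large integers, and let $\mathcal X=\mathcal Y\times\{1,\dots,N\}$, with counting measure on the second factor. Independently for each cube $Q$, choose a uniformly random set $S_Q\subset\{1,\dots,N\}$ of size $N_0JH_J(Q)$. The weight $H$ is bounded uniformly over good codebooks, so these sizes have a deterministic upper bound $S^*$ that does not depend on $N$. With $Q(w)$ the cube containing $w$, define
$$\tilde f_\theta(w,t)=f_\theta(w)\,\mathbf 1\{t\in S_{Q(w)}\}.$$
This model has the form (1.1), with normalizing function $N_0JZ_J$. A draw from it consists of $w\sim f_\theta H_J/Z_J$ and a uniform label from $S_{Q(w)}$.

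*Step 3: proof of (d).* Stop the algorithm after $T=\lfloor c_*\Lambda^2\rfloor$ queries, and reveal the sets $S_Q$ only as needed. At any time, at most $T+1$ pairs of a cube and a label have been issued with a data point or tested by an evaluation.

A nonempty $S_Q$ has at least $N_0$ elements. So each newly issued label is within $(T+1)(N_0^{-1}+N^{-1})$ of uniform on $\{1,\dots,N\}$. A pair that is tested without having been seen before is valid with probability at most $S^*/(N-T-1)$.

Choose $N_0$ and then $N$ large enough. The whole run is then within $e^{-d}$ in total variation of a run in which labels are independent and uniform, and evaluations return zero except at issued pairs. That run can be carried out by a local algorithm which generates the labels itself. Replacing $H_J$ by $H$ in the laws of the observation and the simulations costs a further $(T+1)e^{-d}$.

By (3.11) and Proposition 1, the success probability is at most
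$$\frac{Cd}\Lambda+C(T+1)e^{-cd}+2\sqrt{T+1}\,\exp\Big(Cc_*d-\frac{\tau^2d}{16}\Big).$$
The constants $c,C$ do not depend on $\Lambda$ or $c_*$. If $c_*$ is small enough and $\Lambda\le e^{c_*d}$, the last two terms are at most $1/\Lambda$ for large $d$. Returning to the original scale proves (d).

*Step 4: proof of (a)–(c).* An observation $(w,t)$ with nonzero likelihood has $w$ either sharp or admissible. Its likelihood is proportional to $f_\theta(w)/Z_J(\theta)$, which is smooth and positive.

Since $\Lambda\ge d^3$, the gradient and Hessian of $\log(1+R_J)$ are bounded by $C$ in the rescaled coordinates. In the original coordinates, its Hessian is therefore $O(1/d)$, and the Hessian of $\log Z_J$ is $O(1)$.

For a sharp observation, the Hessian of the negative log-likelihood in the original coordinates lies between $(\Lambda^2-C)I$ and $(\Lambda^2+C)I$.

For an ordinary observation, the posterior potential in the rescaled coordinates is, up to an additive constant,
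$$(d/s)W_{j,y}+\log(1+R_J).$$
By Lemma 5, its Hessian in the original coordinates lies between $(2s)^{-1}I$ and $LI$ for a constant $L$. The prior contributes only $I$, so the log-likelihood is concave. This proves (a).

In both cases the negative log-likelihood has Hessian at most $2\Lambda^2I$. Lemma 2 gives (b).

By (3.11) and Step 1, the observation is ordinary with probability at least $1-Cd/\Lambda$. In the rescaled coordinates, the posterior potential then has gradient of norm at most $C$ at $a$, and Hessian at least $(d/2s)I$. Its minimizer is within $C/d$ of $a$, and so has norm below $2$. Thus $x$ is $L$-regular.

Finally, by (3.7), the posterior is proportional to a function that equals $(1+O(d/\Lambda))\,g_s(\theta-a)$ for $\|\theta-a\|\le\tau$ and is at most $2g_s(\theta-a)$ elsewhere. By (2.2), it is within $Cd/\Lambda$ of this Gaussian law, whose covariance in the original coordinates is $sI$. This proves (c). ∎

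## 4. Conclusion

A perfect simulator makes the exchange algorithm exact, but it is not in general a substitute for the normalizing function. In the black-box setting, the two forms of access can differ exponentially in cost, even with a Gaussian prior, well-conditioned log-concave posteriors and data drawn from the model. For $d^3\le\Lambda\le e^{c_*d}$, the worst-case cost over the models considered here lies between constant multiples of $\Lambda^2$ and $\Lambda^2d^2$. The continuity in total variation that Wang assumed to analyse one chain thus governs all simulation algorithms. In our examples its constant is set by data sets that are almost never observed.

Several questions remain. We have not determined the correct power of $d$ between the two bounds, or treated $\Lambda<d^3$. The lower bound concerns the task of locating the posterior, and says nothing about an algorithm that is given a good starting point. It also treats $f$ and the simulator as black boxes. It would be valuable to know whether the same gap occurs for an explicitly described model, such as a curved exponential random graph model with a supplied simulator.
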